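# An Elementary Proof That Post-Processing Is Optimal for Multi-Class Equal Opportunity

Claude

*Autonomous unpublished manuscript*

## Abstract

Classifiers that make decisions about people are often required to serve all demographic groups equally well. With several classes, a natural requirement is parity of true positive rates. The main theorem of [2] says that an optimal classifier under this requirement can be built from the Bayes scores: in each group, it mixes a reweighted argmax with a random guess from a prescribed distribution. This paper gives a short, self-contained proof. One use of the intermediate value theorem produces both the mixing probability and the weights, and one differentiation verifies them. The proof needs no separation theorem, duality theorem, or compactness in a function space, and it also shows that the optimum is attained. We further show that ties in the argmax cannot always be broken arbitrarily, as the original proof asserts, but can always be broken deterministically.

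## 1 Introduction

A classifier with good overall accuracy can still recognize qualified people more reliably in one demographic group than in another. For an input $X$, a group $A\in[m]$, and a label $Y\in[k]$, this is measured by the *true positive rates* (TPRs) of the prediction $\hat Y$,

$$\mathrm{TPR}_a(\hat Y)_y:=\mathbb P(\hat Y=y\mid Y=y,\,A=a).$$

*TPR parity* asks that the vector $\mathrm{TPR}_a$ be the same for all groups. For two classes, Hardt et al. [9] showed that the best classifier with this property is a randomized post-processing of the Bayes score. Theorem 1.1 of [2] gives an explicit form for any number of classes, and the algorithm of that paper is built on it.

In this paper, we prove the theorem by calculus on a single function of $k$ real variables.

**Organization.** Section 1.1 states the theorem and compares the two proofs. Section 2 fixes the setting, and Section 3 contains the whole proof. Section 4 gives two supplementary results on ties, which are proved in Appendix A.

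### 1.1 Summary of Results

Let $f_a^*(x)_y:=\mathbb P(Y=y\mid X=x,A=a)$ be the Bayes score of group $a$. It takes values in the probability simplex $\Delta_k$. For $\lambda\in\mathbb R^k$, a *$\lambda$-tilting* of $f_a^*$ is a classifier whose output at $x$ lies in $\arg\max_y\lambda_yf_a^*(x)_y$, almost surely on group $a$. This is the condition used in [2, Proposition 3.3]; the name comes from [1].

**Theorem 1.1.** *Suppose Assumptions 2.1 and 2.4 hold. Fix a utility, a tolerance $\alpha\in[0,1]$, and any $q_1,\dots,q_m\in\Delta_k$. For each group $a$ there are $\beta_a\in[0,1]$, a nonzero $\lambda_a\in\mathbb R^k$, and a $\lambda_a$-tilting $h_a$ of $f_a^*$ such that*

$$(x,a)\mapsto\begin{cases}h_a(x)&\text{with probability }1-\beta_a,\\ y&\text{with probability }\beta_a(q_a)_y,\quad y\in[k],\end{cases}\tag{1}$$

*maximizes the utility among all probabilistic attribute-aware classifiers satisfying $\alpha$-TPR parity.*

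The case $\alpha=0$ is [2, Theorem 1.1]. We require $\lambda_a\ne0$ because every classifier is a $0$-tilting.

One point in the original statement needs care. The argmax is almost surely unique unless the largest entry of $\lambda_a$ is zero and is repeated. This exception requires $k\ge3$ and a tilting that omits some class. It does occur, and the theorem is false if ties are settled by a rule such as "take the smallest index" (Proposition 4.1). The choice among tied labels must therefore be part of the conclusion, as it is above. That choice can be made deterministic (Proposition 4.2).

**What is simpler.** The proof in [2] studies the set $D_a$ of TPRs achievable on group $a$. It chooses optimal points in these sets, follows the line from $q_a$ through the chosen point to the boundary of $D_a$, and characterizes the boundary using convexity and the supporting hyperplane theorem. It also needs $D_a$ to be closed, both for the optimum to exist and for the boundary point to come from a classifier. Closedness is not proved there. It is usually obtained from weak compactness [10, Lemma 2.1] or from compactness of Aumann integrals [7, Proposition 2.8].

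We keep the line through $q_a$, but need no prior knowledge of the geometry of $D_a$. We optimize over the solutions of an evident family of inequalities, which form a compact set by inspection, and then construct a classifier for each solution. A single lemma thus replaces the closedness theorem, the supporting hyperplane theorem, and the characterization of the boundary.

### 1.2 Related Work

**Optimal Fair Classifiers.** The argument in [2] is the only earlier proof of the representation (1) that we know. Yang et al. [12] use similar boundary geometry to obtain mixtures of two weighted classifiers. Duality gives argmax descriptions for more general fairness constraints, under a uniqueness assumption [11], Slater's condition [4], or a positive tolerance [13]. These descriptions do not give (1): if a group's optimal TPR is interior to $D_a$, its dual weights all vanish and every label is tied.

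**Optimal Partitions.** Our tools are classical. The function $\Phi$ below is the support function of $D_a$. The closest use of it is by Wolansky [10, Theorem 2.2], who characterizes achievable vectors by the same inequalities, using smoothing and weak compactness. His paper also contains the condition on ties in (3) and additive offsets like those in Appendix A. Recovering a partition from a first-order condition is standard in semi-discrete transport [3] and is used for demographic parity in [5]. Induction on dimension through faces is familiar from proofs of Lyapunov's convexity theorem [8]. Our contribution is to combine these ideas with a choice of $\beta$ that makes a nonzero minimizer available at once.

## 2 Preliminaries

We use the setting of [2], with $k\ge2$. Classifiers are measurable, may depend on $A$, and may use randomness independent of $(X,A,Y)$. The standard basis vectors of $\mathbb R^k$ are $e_1,\dots,e_k$.

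**Assumption 2.1.** $p_{ay}:=\mathbb P(A=a,Y=y)>0$ for all $a$ and $y$.

**Definition 2.2** (Approximate TPR Parity). A classifier satisfies *$\alpha$-TPR parity*, or is *$\alpha$-fair*, if $\|\mathrm{TPR}_a-\mathrm{TPR}_{a'}\|_\infty\le\alpha$ for all groups $a,a'$.

**Definition 2.3** (Utility). Fix $v\in\mathbb R^k$. A classifier whose TPRs on the $m$ groups are $t_1,\dots,t_m$ has utility

$$\mathcal U(t_1,\dots,t_m):=\sum_{a,y}v_y\,p_{ay}\,(t_a)_y.\tag{2}$$

The choice $v=(1,\dots,1)$ gives accuracy.

**Assumption 2.4.** Given $A=a$, the score $f_a^*(X)$ has a density with respect to Lebesgue measure on $\Delta_k$, for every $a$.

When working within one group $a$, we condition on $A=a$ and drop the index. Put $\pi_y:=\mathbb P(Y=y)$ and $r_y:=f^*(X)_y/\pi_y$. Then

$$\mathbb E\,r_y=1,\qquad r_y>0\ \text{ a.s.},\qquad \mathbb P(r_i=c\,r_j)=0\quad(i\ne j,\ c\in\mathbb R).\tag{3}$$

The last property holds because $r_i=c\,r_j$ confines the score to a hyperplane that misses $e_i$, and such a hyperplane meets $\Delta_k$ in a null set. Taking $c=0$ gives positivity. Conditioning on $X$ shows that every classifier $h$ satisfies

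$$\mathrm{TPR}(h)_y=\mathbb E\big[r_y\,\mathbb 1[h(X)=y]\big].\tag{4}$$

In particular, a label drawn from $q$ independently of $X$ has TPR $q$, and mixing classifiers mixes their TPRs.

## 3 TPR Parity via the Intermediate Value Theorem

**Step 1** (Choosing the Target TPRs). Within one group, define

$$\Phi(u):=\mathbb E\max_y u_yr_y,\qquad K:=\{t\in\mathbb R^k:\ u^\top t\le\Phi(u)\text{ for all }u\in\mathbb R^k\}.$$

The function $\Phi$ is positively homogeneous and satisfies $|\Phi(u)-\Phi(u')|\le\|u-u'\|_1$. The set $K$ is closed, and taking $u=\pm e_y$ shows that it is bounded. It contains the TPR of every classifier $h$, since by (4),

$$u^\top\mathrm{TPR}(h)=\mathbb E\big[u_{h(X)}r_{h(X)}\big]\le\Phi(u).\tag{5}$$

Write $K_a$ for this set on group $a$, and let $(t_1,\dots,t_m)$ solve

$$\max_{t_1\in K_1,\dots,t_m\in K_m}\mathcal U(t_1,\dots,t_m)\quad\text{subject to}\quad\|t_a-t_{a'}\|_\infty\le\alpha\ \text{ for all }a,a'.\tag{6}$$

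A solution exists because the feasible set is compact and contains the TPRs of a constant classifier. By (5), no $\alpha$-fair classifier has utility above this maximum.

**Step 2** (Attaining the Targets). The following lemma uses only (3), with (4) as the definition of TPR. It therefore applies equally to any nonempty subset of the labels.

**Lemma 3.1.** *Let $k\ge1$, and let $r_1,\dots,r_k$ be functions of $X$ satisfying (3). For every $t\in K$ and $q\in\Delta_k$, there are $\beta\in[0,1]$, a nonzero $w\in\mathbb R^k$, and a classifier $h$ with $h(X)\in\arg\max_yw_yr_y$ almost surely, such that*

$$t=(1-\beta)\,\mathrm{TPR}(h)+\beta q.$$

*Proof.* We use induction on $k$. If $t=q$, take $\beta=1$. This covers $k=1$, where $K=\Delta_1=\{1\}$. Otherwise, consider

$$g(\beta):=\min_{\|u\|_2=1}\big[(1-\beta)\Phi(u)-u^\top(t-\beta q)\big].$$

It is continuous, being a minimum of affine functions with bounded slopes. We have $g(0)\ge0$ because $t\in K$, and $g(1)=-\|t-q\|_2<0$. So $g(\beta)=0$ for some $\beta\in[0,1)$. Let the unit vector $w$ attain this minimum, and put $s:=(t-\beta q)/(1-\beta)$. By homogeneity,

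$$u^\top s\le\Phi(u)\ \text{ for all }u,\qquad w^\top s=\Phi(w).\tag{7}$$

It remains to find a classifier with TPR $s$ whose output lies in the random set $M:=\arg\max_yw_yr_y$. For every $u$, (7) gives

$$u^\top s\ \le\ \lim_{\varepsilon\downarrow0}\frac{\Phi(w+\varepsilon u)-\Phi(w)}{\varepsilon}\ =\ \mathbb E\max_{y\in M}u_yr_y.\tag{8}$$

The equality is dominated convergence. For fixed $X$ and small $\varepsilon$, the maximum of $(w_y+\varepsilon u_y)r_y$ is attained in $M$, and the difference quotients are bounded in absolute value by $\sum_y|u_y|r_y$.

*Case 1: $M$ is almost surely a single label $h(X)$.* Then (8) reads $u^\top s\le u^\top\mathrm{TPR}(h)$ for all $u$. Hence $s=\mathrm{TPR}(h)$.

*Case 2: two labels $i\ne j$ both lie in $M$ with positive probability.* By (3), $w_i=w_j=0$, and then $w\le0$ because every $r_y$ is positive. So $M$ is almost surely the fixed set $S:=\{y:w_y=0\}$, which is a proper subset of $[k]$ since $w\ne0$. Taking $u=\pm e_y$ in (8) gives $s_y=0$ for $y\notin S$. Taking $u$ supported on $S$ shows that $(s_y)_{y\in S}$ satisfies the hypothesis of the lemma for $(r_y)_{y\in S}$. By induction, with any guessing distribution on $S$, some mixture with labels in $S$ has TPR $s$. Take this mixture as $h$. $\square$

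*Proof of Theorem 1.1.* In each group $a$, apply Lemma 3.1 to $t_a$ from (6) and to $q_a$, and set $(\lambda_a)_y:=w_y/\pi_y$. The resulting $h_a$ is a $\lambda_a$-tilting, and the classifier (1) has TPR $t_a$ on group $a$. It is therefore $\alpha$-fair and attains the upper bound (6). $\square$

The lemma also shows that $K_a=D_a$. So it represents every achievable TPR, as in [2, Theorem 3.2], and the compactness and convexity of $D_a$ follow as consequences.

## 4 Tie-Breaking

The proof of [2, Theorem 3.2] asserts that Assumption 2.4 makes ties negligible. This overlooks Case 2 above, which cannot be avoided even when the utility is accuracy.

**Proposition 4.1.** *There is a problem with three classes and two groups, satisfying Assumptions 2.1 and 2.4, with the following property. Take accuracy as the utility, $\alpha=0$, and uniform $q_1,q_2$. If ties are broken by a rule, possibly random, that sees only the group and the set of tied labels, then no choice of $\beta_a\in[0,1]$ and $\lambda_a\in\mathbb R^3$ makes (1) an optimal fair classifier.*

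Tie-breaking must therefore be allowed to look at the score. It does not need randomness.

**Proposition 4.2.** *In Theorem 1.1, each $h_a$ can be taken to be a deterministic function of $f_a^*(x)$.*

This also follows from the purification theorem of Dvoretzky, Wald, and Wolfowitz [6]. Appendix A proves it directly by repeating the differentiation in (8).

## 5 Conclusions and Limitations

We proved the representation of optimal classifiers under exact and approximate TPR parity from a zero of one continuous function and a first-order condition. The proof uses only that the utility is continuous in the TPRs and that the constraint on them is closed and feasible.

Our results concern the population problem with Bayes scores. We have not reproved the calibration and sample complexity bounds of [2, Theorems 3.5 and 4.2], or examined how the ties of Section 4 affect them. Case 2 relies on each label having a single weight, so the argument does not extend as written to constraints on the full confusion matrix.

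## References

[1] W. Alghamdi, H. Hsu, H. Jeong, H. Wang, P. W. Michalak, S. Asoodeh, and F. P. Calmon. Beyond Adult and COMPAS: Fair Multi-Class Prediction via Information Projection. In *Advances in Neural Information Processing Systems*, 2022.

[2] Anonymous. Efficient Post-Processing for Equal Opportunity in Fair Multi-Class Classification. Manuscript.

[3] F. Aurenhammer, F. Hoffmann, and B. Aronov. Minkowski-Type Theorems and Least-Squares Clustering. *Algorithmica*, 20:61–76, 1998.

[4] E. Chzhen, M. Hebiri, and G. Taturyan. Randomized multi-class classification under system constraints: a unified approach via post-processing, 2025. *arXiv:2512.14246*.

[5] C. Denis, R. Elie, M. Hebiri, and F. Hu. Fairness guarantee in multi-class classification, 2021. *arXiv:2109.13642*.

[6] A. Dvoretzky, A. Wald, and J. Wolfowitz. Relations among certain ranges of vector measures. *Pacific Journal of Mathematics*, 1:59–74, 1951.

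[7] K. Feng, H. Hong, J. Li, and W. Wei. Optimal Allocation and Volume under Surface, 2026. *arXiv:2609.38875*.

[8] P. R. Halmos. The range of a vector measure. *Bulletin of the American Mathematical Society*, 54:416–421, 1948.

[9] M. Hardt, E. Price, and N. Srebro. Equality of Opportunity in Supervised Learning. In *Advances in Neural Information Processing Systems*, 2016.

[10] G. Wolansky. On Semi-discrete Monge Kantorovich and generalized partitions, 2012. *arXiv:1208.1137*.

[11] R. Xian and H. Zhao. A Unified Post-Processing Framework for Group Fairness in Classification, 2024. *arXiv:2405.04025*.

[12] F. Yang, M. Cisse, and S. Koyejo. Fairness with Overlapping Groups. In *Advances in Neural Information Processing Systems*, 2020.

[13] L. Zhang, Y. Li, X. Feng, J. Zhang, F. Yu, and C. Chen. Demystifying the Optimal Fair Classifier in Multi-Class Classification. In *International Conference on Machine Learning*, 2026. *arXiv:2606.00656*.

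## A Omitted Proofs for Section 4

*Proof of Proposition 4.1.* Let $A$ be uniform on $\{1,2\}$. Independently, let $Z$ be uniform on the disc $\{z\in\mathbb R^3:\sum_yz_y=0,\ \|z\|_2\le1/40\}$. Set

$$\pi:=\left(\tfrac25,\tfrac25,\tfrac15\right),\qquad X:=\pi+AZ,\qquad\mathbb P(Y=y\mid X,A):=X_y.$$

Then $f_a^*(x)=x$, both assumptions hold, and both groups have class probabilities $\pi$. Since $X_3\le\frac14<\frac7{20}\le\min(X_1,X_2)$, the Bayes classifier $b$ predicts $1$ when $X_1>X_2$ and $2$ otherwise. By (4) and symmetry,

$$\mathrm{TPR}_a(b)=\left(\tfrac12+ac,\ \tfrac12+ac,\ 0\right),\qquad c:=\tfrac54\,\mathbb E\max(Z_1,Z_2)>0.$$

Put $t^*:=\mathrm{TPR}_1(b)$. On group 2, let $h'$ follow $b$ with probability $\frac12$ and otherwise guess uniformly from $\{1,2\}$. Then $\mathrm{TPR}_2(h')=t^*$, so using $b$ on group 1 and $h'$ on group 2 is fair.

A fair classifier with common TPR $t$ has accuracy $\pi^\top t$, which is also its accuracy on group 1. On that group, $b$ is the almost surely unique maximizer of accuracy. Hence every optimal fair classifier has TPR $t^*$ on both groups.

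Suppose (1) is optimal, and write $\lambda$ for its weight vector on group 2. Since $t_3^*=0$ and $(q_2)_3>0$, we have $\beta_2=0$. Thus the $\lambda$-tilting $h_2$ has the same TPR as $h'$. With $u_y=\lambda_y\pi_y$, equality holds in (5) exactly for $\lambda$-tiltings, so $h'$ is one too.

At every input, $h'$ gives positive probability to both labels 1 and 2. Both are therefore maximizers almost surely, and (3) forces $\lambda_1=\lambda_2=0\ge\lambda_3$. The set of tied labels is then constant on group 2. A rule that sees only this set makes $h_2$ independent of $X$, so its TPRs sum to $1$. But the entries of $t^*$ sum to $1+2c$, a contradiction. $\square$

*Proof of Proposition 4.2.* Randomness enters $h_a$ only in Case 2 of Lemma 3.1, which requires $k\ge3$. Assume $k\ge3$. For a nonempty $S\subseteq[k]$, define $\Phi_S$ and $K_S$ from $(r_y)_{y\in S}$. It suffices to show that every $s\in K_S$ is the TPR of a deterministic function of the score with labels in $S$. We use induction on $|S|$; for $|S|=1$, the constant classifier works.

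If $\Phi_S(w)=w^\top s$ for some unit vector $w\in\mathbb R^S$, then (7) holds on $S$. The argument following (7) either gives a deterministic classifier (Case 1) or reduces to a smaller label set (Case 2).

Otherwise, compactness of the unit sphere gives $\delta>0$ with $\Phi_S(u)-u^\top s\ge\delta\|u\|_2$ for all $u$. Define

$$\Psi(u):=\mathbb E\max_{y\in S}\,(u_yr_y+y)\ \ge\ \Phi_S(u).$$

The continuous function $\Psi(u)-u^\top s$ tends to infinity with $\|u\|_2$, so it has a minimizer $w$.

For distinct $i,j\in S$, the equation $w_iz_i/\pi_i+i=w_jz_j/\pi_j+j$ is affine in $z\in\Delta_k$. It fails at any vertex $e_l$ with $l\notin\{i,j\}$, and such a vertex exists because $k\ge3$. Its solutions thus form a null set. By Assumption 2.4,

$$h(X):=\arg\max_{y\in S}\,(w_yr_y+y)$$

is almost surely unique. Minimality of $w$ and the dominated convergence argument of (8) give, for every $u\in\mathbb R^S$,

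$$u^\top s\le\lim_{\varepsilon\downarrow0}\frac{\Psi(w+\varepsilon u)-\Psi(w)}{\varepsilon}=u^\top\mathrm{TPR}(h).$$

Hence $\mathrm{TPR}(h)=s$. $\square$
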